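\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=2pt,itemsep=1pt,parsep=0pt,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F_{\mu,L}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\sa}{\mathsf a}
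\newcommand{\sbb}{\mathsf b}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}

\title{Heavy-Ball Nonconvergence without Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the heavy-ball method can lose convergence on smooth strongly
convex functions without acquiring a periodic orbit. For every condition
number close enough to one there are tunings that fail to converge on a
function on Hilbert space, and have no dimension-uniform rate, yet cycle on
no function in any dimension. They occur in every Farey gap of the threshold
surface of Pasechnyuk-Vilensky and Tak\'a\v{c}, where they form a set of
Hausdorff dimension at least $3/2$. This answers a question of those authors.
For inexact gradients the phenomenon is not exceptional: on a set of tunings
of positive Lebesgue measure, the smallest relative gradient error that
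destroys convergence sustains no cycle. Both results come from a bound on the
second moment of optimal multipliers. The bound keeps one worst-case
frequency isolated and forces it to move continuously with the tuning. With
inexact gradients the motion is absolutely continuous, so mode locking
cannot be complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

A momentum method is usually shown not to converge by exhibiting a cycle.
For the heavy-ball method~\cite{Polyak}, cycles detect every tuning strictly
beyond the convergence threshold. We prove that they miss part of the
threshold itself. We also prove that, with inexact gradients, no cycle
attains the worst case on a set of tunings of positive measure.

\paragraph{Problem setting}
For a real Hilbert space $H$ and $0<\mu<L$, let $\cF(H)$ consist of the
$\mu$-strongly convex functions on $H$ whose gradient is $L$-Lipschitz. The
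minimizer is denoted by $x^\star$. A $\delta$-trajectory is a sequence
$(x_k)_{k\ge-1}$ that satisfies, for some $H$ and some $f\in\cF(H)$,
\begin{equation}\label{eq:hb}
 x_{k+1}=x_k-\alpha\bigl(\nabla f(x_k)+e_k\bigr)+\beta(x_k-x_{k-1}),
 \qquad \norm{e_k}\le\delta\norm{\nabla f(x_k)}\qquad(k\ge0).
\end{equation}
A $\delta$-cycle is a periodic $\delta$-trajectory other than the constant
$x^\star$. We omit $\delta$ when it is zero. A tuning is a triple
$q=(\kappa,y,\beta)$ with $\kappa=L/\mu>1$, $y=\alpha L$, $0\le\beta<1$ and
$0<y<2(1+\beta)$; these are the parameters that converge on quadratics.

Let $W_n(q)$ be the supremum of $\norm{x_n-x^\star}/\norm{x_0-x^\star}$ over
all finite-dimensional trajectories from rest, meaning $x_{-1}=x_0$. The
divergence set is $\cD=\{q:\limsup_nW_n(q)^{1/n}\ge1\}$, and the points of
its boundary $\partial\cD$ are called critical. The error tolerance is
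\[
 \delta_*(q)=\inf\{\delta\ge0:\ \text{some $\delta$-trajectory does not
 converge to }x^\star\}.
\]

\paragraph{Previous results and the question of periodicity}
Lessard, Recht and Packard~\cite{LRP} found a cycle for Polyak's tuning and
used integral quadratic constraints to study relative gradient errors.
Goujaud, Dieuleveut and Taylor~\cite{GDT} automated the search for cycles as
a complement to the search for Lyapunov functions. Cycles then gave the
non-acceleration theorems of~\cite{GTD,FHDA}, and the tunings settled by
neither search became one of the problems posed in~\cite{GTD25}. Periodic
signals also underlie the duality bounds of~\cite{ZCH} and the converse
multiplier theorem of~\cite{KS}.

Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT} characterized $\cD$ by a linear
program over spectral measures; see also~\cite{PS} for Nesterov's method.
They proved that $\partial\cD$ is a continuous graph and that each interior
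point of $\cD$ has a cycle. Between the tongues of the rotation numbers
$1/(K+1)$ and $1/K$ lies a gap $I_K$. Its threshold surface
$\cB_K=\partial\cD\cap I_K$ contains infinitely many open plateaus of regular
points, where the extremal spectrum is periodic. They asked whether some
point of $\cB_K$ has no periodic extremal, and whether the regular points are
dense. For the first question they gave a conditional criterion based on a
dominant atom~\cite[Proposition~G.5]{PT}. Their later paper~\cite{PT2} shows
that the rate of a stationary method is attained by finitely many frequencies
whenever it differs from one, and leaves the case of rate one open.

\paragraph{Main results}
Theorem~\ref{thm:exact} answers the first question in every gap: the points
of $\cB_K$ without a cycle have Hausdorff dimension at least $3/2$.
Theorem~\ref{thm:alternative} ties the other two questions together. Either
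the regular points are not dense in $\cB_K$, or infinitely many frequencies
are needed on a set of dimension at least $3/2$. Theorem~\ref{thm:noise}
concerns all three parameters rather than a surface. It gives a set of
positive volume on which the tolerance $\delta_*$ is attained by a
nonconvergent trajectory and by no cycle.

\paragraph{Methods and relation to periodic optimization}
The dual objects are O'Shea--Zames--Falb multipliers~\cite{ZF}, with possibly
infinitely many lags. We construct critical tunings at which two lags carry
nearly all the weight and give a symbol with two near-contacts of unequal
curvature. The remaining lags are very long, and we never identify them.
Complementary slackness shows that they add almost their full second moment
to the second derivative of the symbol at the flatter contact. Since the
symbol is nonpositive, this bounds the second moment. The bound is too small
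to flatten the sharper contact, which therefore remains a single frequency.
This frequency moves continuously between distinct values, so it passes
through irrational rotation numbers.

Theorem~\ref{thm:exact} is an analogue of the counterexample of Bousch and
Mairesse~\cite{BM} to the finiteness conjecture for the joint spectral
radius. In the matrix families of Morris and Sidorov~\cite{MS} the
exceptional parameters have dimension zero, in line with the expectation of
Hunt and Ott~\cite{HO} that optimal orbits are typically periodic.
Theorem~\ref{thm:noise} shows different behavior. It is closer to Herman's
theorem~\cite{Herman} that irrational rotation numbers have positive measure
in smooth families of circle diffeomorphisms with nonconstant rotation
number. Our proof uses convex duality and involves no small divisors.

\section{Aperiodic thresholds}\label{sec:results}
We write $\cH^s$ for $s$-dimensional Hausdorff measure in the space of
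tunings. The definition of $I_K$ is recalled in Subsection~\ref{sec:spectra}.

\subsection{Exact gradients}
\begin{theorem}[Nonconvergence without cycles]\label{thm:exact}
Let $K\ge2$, and let $\mathcal A_K$ be the set of tunings in $\cB_K$ for which
no function in $\cF(H)$, on any Hilbert space $H$, has a cycle.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\kappa>1$ close enough to one, the tunings of $\mathcal A_K$
with condition number $\kappa$ have positive $\cH^{1/2}$ measure.
Consequently $\cH^{3/2}(\mathcal A_K)>0$.
\item Each $q\in\mathcal A_K$ has $\inf_nW_n(q)>0$, and on a separable Hilbert
space it has a trajectory from rest that stays bounded away from $x^\star$.
\item The union of the sets $\mathcal A_K$ accumulates at $(1,y,1)$ for every
$y\in[0,4]$.
\end{enumerate}
\end{theorem}
We prove this in Subsection~\ref{sec:proofs}. By~\cite[Corollary~E.18]{PT},
the critical condition number is the infimum of the condition numbers that
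admit a cycle. On $\mathcal A_K$ this infimum is not attained.

\begin{theorem}[Plateaus and finite spectra]\label{thm:alternative}
For every $K\ge2$ at least one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some nonempty open subset of $\cB_K$ is an analytic surface that
contains no regular point and almost all of whose points lie in $\mathcal A_K$.
\item The tunings in $\cB_K$ at which every spectrum has infinite support have
positive $\cH^{3/2}$ measure.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:finite} contains the proof.

\subsection{Relative gradient errors}
Every tuning outside $\cD$ has $\delta_*>0$. Below this error level all
trajectories converge linearly, and at this level one of them does not
converge (Proposition~\ref{prop:tolerance}).

\begin{theorem}[Aperiodicity on a set of positive measure]\label{thm:noise}
For every $\kappa>1$ close enough to one, the pairs $(y,\beta)$ for which
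$\delta_*(q)>0$ and no $\delta_*(q)$-cycle exists form a set of positive area.
The set of all such tunings $q$ has positive volume.
\end{theorem}
This theorem is also proved in Subsection~\ref{sec:proofs}.

\section{An isolated worst-case frequency}\label{sec:frequency}
We first recall the spectral program for exact gradients and extend it to
relative errors. We then describe critical tunings at which one frequency of
the worst case can be followed as the tuning varies.

\subsection{Spectra and certificates}\label{sec:spectra}
Throughout, $z=e^{i\omega}$ with $0\le\omega\le\pi$, and $y_0=\alpha\mu=y/\kappa$.
The polynomials
\[
 a=(z-1)(z-\beta)+y_0z,\qquad b=(z-1)(z-\beta)+yz
\]
have their roots inside the unit disk. With $A=1+\beta-(y_0+y)/2$ and
$B=(y-y_0)/2$,
\begin{equation}\label{eq:Xi}
 -a\bar b=2B(1-\beta)\bigl(\Xi(\cos\omega)-i\sin\omega\bigr),\quad
 \Xi(c)=\frac{B^2-((1+\beta)c-A)^2-(1-\beta)^2(1-c^2)}{2B(1-\beta)} .
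\end{equation}
Put $U=-a\bar b/|ab|=e^{-i\Theta}$, where $\Theta\in(0,\pi]$ and
$\Theta(0)=\Theta(\pi)=\pi$, and
\[
 \Lambda_n=\Rea[(1-z^n)U]=\cos\Theta-\cos(n\omega-\Theta)\qquad(n\in\Z\setminus\{0\}).
\]
A subscript $q$ shows the tuning when necessary. A tuning belongs to $I_K$
when $\{\omega>0:\Theta\le\omega/2\}$ has interior points and lies in
$(2\pi/(K+1),2\pi/K)$.

\begin{definition}[Spectra, multipliers and certificates]
A spectrum is a probability measure $w$ on $(0,\pi]$ with
$\int\Lambda_n\,dw\ge0$ for all $n\ne0$. A multiplier is a function
$M(z)=1-\sum_{n\ne0}\lambda_nz^n$ with $\lambda_n\ge0$ and $\sum\lambda_n\le1$.
It is a certificate if its symbol $\Rea(MU)$ is nonpositive on $[0,\pi]$.
\end{definition}
Averaging over $n$ shows that a spectrum has $\int\cos\Theta\,dw\ge0$. Thus
spectra are the solutions of the program of~\cite{PT}, normalized after
removal of any atom at zero. Since
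$\Rea(MU)=M(1)\cos\Theta+\sum\lambda_n\Lambda_n$, the symbol of any multiplier
has nonnegative integral against a spectrum. For a certificate this gives
complementary slackness: the symbol vanishes $w$-almost everywhere, and
$\int\Lambda_n\,dw=0$ whenever $\lambda_n>0$.

\begin{theorem}[Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT}]\label{thm:PT}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item A tuning lies in $\cD$ exactly when it has a spectrum. In that case the
two conclusions of Theorem~\ref{thm:exact}(b) hold.
\item There is a continuous function $\kappa_\partial(y,\beta)\in(1,\infty]$
with $\cD=\{\kappa\ge\kappa_\partial\}$. Every critical tuning has a
certificate. For $|c|\le1$, $\Xi(c)$ increases strictly with $\kappa$.
\item At all critical tunings near a regular point, all spectra have one
common finite support, contained in $2\pi\Q$.
\end{enumerate}
\end{theorem}
Part (a) is Theorem~3.7 of~\cite{PT}; the Hilbert-space function comes from
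applying Theorem~A.2 there to the data of Appendix~E.1. Part (b) combines
Theorems~3.12 and~E.19 with Lemma~E.10. Part (c) is in Theorem~3.16 and is the
only property of regular points that we use.

To allow errors, attach to each frequency the amplitudes $u$ and $v$ of
$y(x-x^\star)-\alpha\nabla f(x)$ and $\alpha\nabla f(x)-y_0(x-x^\star)$. Let
$\cX=[0,\pi]\times\{(u,v)\in\C^2:|u|^2+|v|^2=1\}$, and let $\cK$ be the set of
nonzero finite positive measures $\Pi$ on $\cX$ with
\begin{equation}\label{eq:cone}
 \int\Rea(v\bar u)\,d\Pi\ge0,\qquad
 \int\Rea[(1-z^n)v\bar u]\,d\Pi\ge0\quad(n\ne0).
\end{equation}
This cone does not depend on the tuning. The first inequality gives
$\int|u/\kappa+v|^2d\Pi\ge\kappa^{-2}\Pi(\cX)$.

\begin{proposition}[The error tolerance]\label{prop:tolerance}
For every tuning,
\begin{equation}\label{eq:ratio}
 \delta_*(q)^2=\min_{\Pi\in\cK}\frac{\int|au+bv|^2\,d\Pi}{\int|y_0u+yv|^2\,d\Pi}.
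\end{equation}
\begin{enumerate}[label=\textup{(\alph*)}]
\item The function $\delta_*$ is continuous and vanishes exactly on $\cD$.
\item For $\delta<\delta_*$ all $\delta$-trajectories converge at a common
linear rate. Some $\delta_*$-trajectory keeps a constant positive distance
from $x^\star$.
\item A $\delta_*$-cycle of period $n$ exists if and only if some minimizer in
\eqref{eq:ratio} has all its frequencies in $(2\pi/n)\Z$. When $\delta_*=0$,
such a cycle gives a spectrum carried by $(2\pi/n)\Z$.
\end{enumerate}
\end{proposition}
The proof, in Appendix~\ref{app:tolerance}, adapts the interpolation,
separation and homotopy arguments of~\cite{PT,KS,MR}. We normalize minimizers
by $\int|u/\kappa+v|^2d\Pi=1$, so their mass is at most $\kappa^2$, and write
\[
 F_{q,\delta}=|au+bv|^2-\delta^2|y_0u+yv|^2,\qquad F_q=F_{q,\delta_*(q)}.
\]

\subsection{Stiff tunings}
Primes denote derivatives in $\omega$, and $J^\circ$ is the interior of $J$.

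\begin{definition}[Stiff tuning]\label{def:stiff}
Fix coprime integers $n_+>0>n_-$, an integer $n_0>|n_\pm|$, a compact interval
$J\subset(0,\pi)$, disjoint compact intervals $J_1,J_2\subset J$, and positive
numbers $\chi_1,\chi_2,\vartheta$ with
\begin{equation}\label{eq:contrast}
 (1+\vartheta)\chi_2<(1-2\vartheta)\chi_1 .
\end{equation}
Put $p=(2-\cos n_+\omega-\cos n_-\omega)/4$. A critical tuning is stiff, with
these data, if all its certificates and all its spectra $w$ satisfy:
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $\lambda_{n_\pm}>1/4$, and on $[0,\pi]\setminus J^\circ$ one has
$\cos\Theta<0$ and $2\sin\Theta\le|\cos\Theta|\sqrt p$;
\item $\int\Lambda_n\,dw>0$ whenever $0<|n|<n_0$ and $n\ne n_\pm$;
\item $\int(1-\cos\Theta)\,dw<\vartheta\min\{w(J_1^\circ),w(J_2^\circ)\}$;
\item $S_0=\lambda_{n_+}\Lambda_{n_+}+\lambda_{n_-}\Lambda_{n_-}$ has
$S_0''<-\chi_1$ on $J_1$ and $S_0''>-\chi_2$ on $J_2$;
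\item $2|U'|/n_0+2|U''|/n_0^2<\vartheta$ on $J_1\cup J_2$.
\end{enumerate}
\end{definition}
The definition says nothing about the form of a spectrum inside $J_2$, or
about which lags beyond $n_0$ are used. It still determines the form of every
nearby worst case on $J_1$.

\begin{proposition}[A single contact]\label{prop:contact}
Let $q_0$ be stiff. There is $c>0$ such that every tuning
$q\notin\cD^\circ$ close to $q_0$ has a frequency $m(q)\in J_1$ with the
following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $q$ is critical, every certificate satisfies
$\Rea(MU_q)\le-c(\omega-m(q))^2$ on $J_1$, and every spectrum satisfies
$w(\{m(q)\})=w(J_1)\ge c$.
\item If $q\notin\cD$, there are a multiplier $M$ and
$0<\theta\le\delta_*(q)^{-2}$ with
\[
 \theta F_q-\Rea(Mv\bar u)\ge c\,|uv|\,(\omega-m(q))^2\,\mathbf 1_{J_1}(\omega)
 \quad\text{on }\cX,
\]
and every normalized minimizer has $\int_{\{\omega=m(q)\}}|uv|\,d\Pi\ge c$.
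\item $m(q)\to m(q_0)$ as $q\to q_0$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:contact} proves this by means of the estimate
$\sum_{|n|\ge n_0}\lambda_nn^2\le\chi_2/(1-2\vartheta)$.

\subsection{Motion of the frequency}
Testing the multiplier of one tuning against the worst case of another
compares their frequencies.

\begin{theorem}[Regularity of the frequency]\label{thm:motion}
Let $\cZ$ be a relatively open subset of $\partial\cD$ whose points are stiff
with common data. There is an open set $\cU$ with $\cU\cap\partial\cD=\cZ$ such
that $m$ is continuous on $\cU\setminus\cD^\circ$ and
\begin{enumerate}[label=\textup{(\alph*)}]
\item locally H\"older continuous with exponent $1/2$ on $\cZ$;
\item absolutely continuous on each compact segment in $\cU\setminus\cD$ along
which $\kappa$ is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Take for $\cU$ a union of small neighborhoods from
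Proposition~\ref{prop:contact}. The frequency $m(q)$ is the only one in $J_1$
charged by the spectra or minimizers of $q$, so it is well defined. It is
continuous at the points of $\cZ$ by Proposition~\ref{prop:contact}(c).

For (a), let $M$ be a certificate of $q$ and $\tilde w$ a spectrum of a nearby
critical tuning $\tilde q$. Since $\int\Rea(MU_{\tilde q})\,d\tilde w\ge0$ and
$|M|\le2$,
\[
 c^2\bigl(m(\tilde q)-m(q)\bigr)^2\le-\int\Rea(MU_q)\,d\tilde w
 \le2\norm{U_{\tilde q}-U_q}_\infty\le C|\tilde q-q|.
\]

Now let $q,\tilde q$ lie in a compact subset of $\cU\setminus\cD$, with
normalized minimizers $\Pi,\tilde\Pi$. The number $\theta$ is bounded there.
Integrating Proposition~\ref{prop:contact}(b) against $\tilde\Pi$ and using
\eqref{eq:cone} gives
\begin{equation}\label{eq:cross}
 c'\bigl(m(\tilde q)-m(q)\bigr)^2\le\int F_q\,d\tilde\Pi
 =\int(F_q-F_{\tilde q})\,d\tilde\Pi ,
\end{equation}
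so $m$ is continuous. Put $\Phi_q=|au+bv|^2/y^2$. If $q$ and $\tilde q$ have
the same condition number, their normalizations agree. Hence
$\int F_q\,d\tilde\Pi=y^2\int\Phi_q\,d(\tilde\Pi-\Pi)$, while
$\int\Phi_{\tilde q}\,d(\Pi-\tilde\Pi)\ge0$ by minimality. Together with
\eqref{eq:cross} this yields
\[
 c''\bigl(m(\tilde q)-m(q)\bigr)^2\le\int(\Phi_q-\Phi_{\tilde q})\,d(\tilde\Pi-\Pi).
\]
Parametrize the segment by $s\in[0,1]$ and choose a minimizer $\Pi_s$ for each
$s$. For $s<\tilde s$, expand $\Phi$ at $\tilde s$ in the integral against
$\Pi_{\tilde s}$, and at $s$ in the integral against $\Pi_s$. The masses are
bounded, so for a large constant $C$
\[
 c''\bigl(m(\tilde s)-m(s)\bigr)^2\le(\tilde s-s)\bigl(\Psi(\tilde s)-\Psi(s)\bigr),
 \qquad \Psi(s)=Cs-\int\partial_s\Phi_s\,d\Pi_s .
\]
In particular $\Psi$ is nondecreasing. For disjoint intervals
$(s_j,\tilde s_j)$, the Cauchy--Schwarz inequality gives
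\[
 c''\Bigl(\sum_j|m(\tilde s_j)-m(s_j)|\Bigr)^2
 \le\bigl(\Psi(1)-\Psi(0)\bigr)\sum_j(\tilde s_j-s_j),
\]
which is (b).
\end{proof}

It remains to find stiff tunings along which $m$ is not constant.

\begin{theorem}[Stiff families]\label{thm:family}
Let $0<j_0/k_0<1/2$ be a reduced fraction. For every $\kappa>1$ close enough
to one there are a set $\cZ$ as in Theorem~\ref{thm:motion} and a continuous
map $\mathbf q$ from a closed rectangle to the tunings with condition number
$\kappa$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the lower side is mapped outside $\cD$, the upper side is mapped into
$\cD$, and all critical tunings in the image lie in $\cZ$;
\item $m$ is larger at each critical tuning coming from the left side than at
each one coming from the right side;
\item the image shrinks to $(1,4\sin^2(\pi j_0/k_0),1)$ as $\kappa\downarrow1$,
and it lies in $I_K$ if $1/(K+1)<j_0/k_0<1/K$.
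\end{enumerate}
The sets $\cZ$ can be taken from a countable family.
\end{theorem}
The construction occupies Appendix~\ref{app:family}. Its tunings have
$1-\beta$ of order $(\kappa-1)^{3/2}$.

\subsection{Proofs of the aperiodicity theorems}\label{sec:proofs}
We use a standard fact of plane topology. A compact subset of a rectangle
that meets every path from the lower side to the upper side contains a
connected set meeting both vertical sides.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Theorem~\ref{thm:family} to a fraction between $1/(K+1)$ and $1/K$. The
set $\mathbf q^{-1}(\partial\cD)$ contains a connected set joining the vertical
sides. On its image, $m$ takes every value in a nondegenerate interval. If
$m(q)\notin2\pi\Q$, no spectrum of $q$ is carried by $2\pi\Q$, and
Proposition~\ref{prop:tolerance}(c) gives $q\in\mathcal A_K$.

A locally $1/2$-H\"older function maps $\cH^{1/2}$-null sets to Lebesgue null
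sets. The section of $\mathcal A_K$ at $\kappa$ therefore has positive
$\cH^{1/2}$ measure. If $\cH^{3/2}(\mathcal A_K)$ were zero, almost every
section would be $\cH^{1/2}$-null by Eilenberg's
inequality~\cite[Theorem~7.7]{Mattila}. This proves (a). Part (b) follows from
Theorem~\ref{thm:PT}(a), because $\cD$ is closed. Part (c) follows from
Theorem~\ref{thm:family}(c), because the fractions in the gaps are dense in
$[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By Proposition~\ref{prop:tolerance} and weak compactness, the tunings with a
$\delta_*$-cycle of a given period form a closed set. The set in the theorem
is thus Borel, and by Fubini's theorem it suffices to treat one $\kappa$.

Take $\mathbf q$ from Theorem~\ref{thm:family}. For small $\varepsilon>0$, the
level set $\{\delta_*\circ\mathbf q=\varepsilon\}$ contains a connected set
$C_\varepsilon$ joining the vertical sides. As $\varepsilon\downarrow0$, the
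sets $\mathbf q(C_\varepsilon)$ accumulate only at critical tunings. For small
$\varepsilon$ they therefore lie in $\cU$, and $m$ is not constant on them, by
continuity and Theorem~\ref{thm:family}(b). Let $G$ be the component of the
section of $\cU\setminus\cD$ at $\kappa$ that contains $\mathbf q(C_\varepsilon)$.

Suppose that $m\in2\pi\Q$ almost everywhere on $G$. In any closed square in
$G$, the same then holds almost everywhere on almost every segment parallel
to a side. An absolutely continuous function maps null sets to null sets, so
$m$ has null image on such a segment and is constant on it. By continuity $m$
is constant on the square, and hence on $G$, a contradiction. Thus
$m\notin2\pi\Q$ on a subset of positive area. There every minimizer charges an
irrational rotation number, and Proposition~\ref{prop:tolerance}(c) excludes
$\delta_*$-cycles.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
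Cycles approximate the heavy-ball threshold but need not attain it. Comparing
the curvatures of two contacts isolates one frequency of the worst case, and
no knowledge of the rest of the spectrum is required. This frequency is
irrational on a set of dimension at least $3/2$ for exact gradients, and on a
set of positive volume for inexact ones.

Three questions are not settled here. First, our construction needs $\kappa$
close to one, and we do not know whether aperiodic critical tunings exist for
large $\kappa$. Second, we do not know whether $\mathcal A_K$ has positive
area, since the proof of absolute continuity loses its constants as
$\delta_*\to0$. Third, Theorem~\ref{thm:alternative} does not say which
alternative holds. The density of regular points and the existence of finite
extremal spectra therefore remain open separately, although they cannot both
hold throughout any $\cB_K$.

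\appendix
\section{The spectral program with errors}\label{app:tolerance}
We use the interpolation theorem of~\cite{THG}, valid for arbitrary subsets of
a Hilbert space by~\cite{AM}, in the following form. Let $(x_j,g_j)$ be pairs
in $H$ that include $(0,0)$, and put $u_j=yx_j-g_j$ and $v_j=g_j-y_0x_j$. Some
$f\in\cF(H)$ has $\alpha\nabla f(x_j)=g_j$ for all $j$ if and only if there
are real numbers $\varphi_j$ with
\begin{equation}\label{eq:interp}
 \varphi_k\ge\varphi_j+\ip{v_j}{u_k-u_j}\qquad\text{for all }j,k.
\end{equation}
Here $\varphi_j$ is a multiple of $f(x_j)$ plus a quadratic form in
$(x_j,g_j)$. If the pair $(0,0)$ has value zero, then
$0\le\varphi_k\le\ip{u_k}{v_k}$. Summing over a periodic or square-summable
sequence gives
\begin{equation}\label{eq:sums}
 \sum_k\ip{v_k}{u_k}\ge0,\qquad\sum_k\ip{v_k-v_{k+n}}{u_k}\ge0\quad(n\in\Z).
\end{equation}
With $z$ acting as the forward shift, we also have
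\begin{equation}\label{eq:signals}
 \frac{u+v}{2B}=x,\qquad\frac{y_0u+yv}{2B}=g,\qquad
 \frac{au+bv}{2Bz}=\bigl(z-1-\beta+\beta z^{-1}\bigr)x+g .
\end{equation}

\begin{lemma}[Separation]\label{lem:separation}
Let $F$ be continuous on $\cX$ with $\int F\,d\Pi>0$ for all $\Pi\in\cK$. There
are a finitely supported multiplier $M$ and $\theta\in[0,1]$ with
$(1-\theta)\Rea(Mv\bar u)<\theta F$ on $\cX$.
\end{lemma}
\begin{proof}
By weak compactness, finitely many of the constraints \eqref{eq:cone} already
exclude a probability measure with $\int(-F)\,d\Pi\ge0$. Their integrands and
$-F$ map $\cX$ to a compact set whose convex hull misses the nonnegative
orthant. A strictly separating functional has nonnegative coefficients, and
we normalize their sum to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tolerance}]
Let $\hat\delta^2$ be the right side of \eqref{eq:ratio}. The probability
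measures in $\cK$ form a compact set on which the ratio is jointly continuous
in $(q,\Pi)$. Hence the minimum exists and is continuous in $q$.

\emph{Realization.} For $\Pi\in\cK$ take $H=L^2(\Pi;\C)$ as a real space, with
$u_k=z^ku$, $v_k=z^kv$ and $\varphi_k=0$. Then \eqref{eq:cone} is
\eqref{eq:interp}. By \eqref{eq:signals} we obtain a $\delta$-trajectory, with
$\delta^2$ equal to the ratio of $\Pi$. Its norm is constant, and positive
because $\int|u+v|^2d\Pi\ge\Pi(\cX)$. It has period $n$ if all frequencies lie
in $(2\pi/n)\Z$.

Conversely, take the discrete Fourier coefficients of $u$ and $v$ along a
$\delta$-cycle of period $n$, and expand them in an orthonormal basis of their
span. This gives finitely many triples $(\omega,u,v)$. Replace those with
$\omega>\pi$ by $(2\pi-\omega,\bar u,\bar v)$, and normalize each nonzero pair
$(u,v)$, using its squared length as a mass. By \eqref{eq:sums},
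\eqref{eq:signals} and Parseval's identity, the resulting measure lies in
$\cK$ and has ratio at most $\delta^2$.

\emph{Ratio zero.} If $au+bv=0$, then $v\bar u=|uv|U\ne0$. So for a measure of
ratio zero, the frequency marginal of $|uv|\Pi$ on $(0,\pi]$ is a multiple of
a spectrum. It is nonzero by $U(0)=-1$ and the first constraint of
\eqref{eq:cone}. Every spectrum arises in this way, with $(u,v)$ proportional
to $(b,-a)$. Thus $\hat\delta=0$ exactly on $\cD$.

\emph{Convergence.} Let $\delta<\hat\delta$, and take a $\delta$-trajectory
with $x^\star=0$. Write $e_k=D_k\nabla f(x_k)$ with linear maps
$\norm{D_k}\le\delta$, and put $D_k=0$ for $k<0$. For $\tau\in[0,1]$ consider
\[
 x_{k+1}-(1+\beta)x_k+\beta x_{k-1}+(I+\tau D_k)g_k=r_k,\qquad
 g_k=(1-\tau)y_0x_k+\tau\alpha\nabla f(x_k),
\]
where $r\in\ell^2$ and all signals vanish for large negative $k$. Apply
Lemma~\ref{lem:separation} to $F_{q,\delta}$. If $x\in\ell^2$, then
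\eqref{eq:sums}, \eqref{eq:signals} and Parseval's identity give
\[
 c\norm x^2\le\norm{r-\tau Dg}^2-\delta^2\norm g^2\le\norm r^2+2\delta y\norm r\norm x .
\]
Hence $\norm x\le C\norm r$, with $C$ independent of $\tau$, $f$ and $H$.

At $\tau=0$ all solutions lie in $\ell^2$, because $a$ is stable. Suppose this
holds at $\tau$. A solution for a nearby value $\tau'$ solves the
$\tau$-system with an extra forcing of size at most $C'|\tau-\tau'|\norm{x_k}$
at time $k$. If $CC'|\tau-\tau'|\le1/2$, truncation of the forcing and
causality bound every initial segment of $x$ by $2C\norm r$. So the property
reaches $\tau=1$ in finitely many steps.

The given trajectory, extended by zero, is a solution at $\tau=1$ with $r$
supported on $\{-2,-1\}$. Therefore
$\sum_k\norm{x_k}^2\le C''(\norm{x_{-1}}^2+\norm{x_0}^2)$. The same bound
applies to every tail, so the tails decay geometrically. It follows that
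$\delta_*=\hat\delta$, and all assertions are proved.
\end{proof}

\section{The second moment of an optimal multiplier}\label{app:contact}
Two elementary facts about multipliers are used repeatedly. Since
$|1-M|\le1$,
\begin{equation}\label{eq:disk}
 |M|^2\le2\Rea M .
\end{equation}
Also, every sequence of multipliers has a subsequence whose coefficients
$\lambda_n$ converge. The limit is a multiplier, and the convergence is
weak-$*$ in $L^\infty$. Linear pointwise inequalities therefore pass to the
limit, first almost everywhere and then everywhere by continuity. If the limit
has $M(1)=0$, no coefficient mass is lost and the convergence is uniform.
This is the limiting argument of~\cite[Lemma~E.20]{PT}.

\subsection{Symbols with errors}
Let $\delta=\delta_*(q)\in(0,1)$ be so small that $\sa=|a|^2-\delta^2y_0^2$ and
$\sbb=|b|^2-\delta^2y^2$ are positive on $[0,\pi]$. Apply
Lemma~\ref{lem:separation} to $F_q+\varepsilon$ and let
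$\varepsilon\downarrow0$. The limiting coefficient of $F_q$ is nonzero, since
$M$ is not identically zero. The other coefficient is nonzero, since $F_q<0$
where $au+bv=0$ and $z\ne1$. Thus there are a multiplier $M$ and $\theta>0$
such that
\begin{equation}\label{eq:dual}
 0\le\theta F_q-\Rea(Mv\bar u)
 =\theta\bigl(\sa|u|^2+\sbb|v|^2\bigr)-\Rea\bigl[(M+2\theta\bar E)v\bar u\bigr],
 \qquad E=\delta^2y_0y-a\bar b .
\end{equation}
Equivalently, $|M+2\theta\bar E|\le2\theta\sqrt{\sa\sbb}$. Using
$|E|^2-\sa\sbb=\delta^2|ya-y_0b|^2$, we can write this as
\begin{equation}\label{eq:S}
 S:=\frac{|M+2\theta\bar E|^2-4\theta^2\sa\sbb}{4\theta|ab|}
 =\Rea(MV)+d_1|M|^2+d_2\le0,
\end{equation}
where
\[
 V=\frac E{|ab|},\qquad d_1=\frac1{4\theta|ab|},\qquad
 d_2=\theta\delta^2\,\frac{4B^2|z-1|^2|z-\beta|^2}{|ab|}.
\]
The arithmetic--geometric mean inequality and $\sqrt{\sa\sbb}\le|ab|$ give
\begin{equation}\label{eq:gap}
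 \theta F_q-\Rea(Mv\bar u)\ge|uv|\bigl(2\theta\sqrt{\sa\sbb}-|M+2\theta\bar E|\bigr)\ge-|uv|S .
\end{equation}

Let $\Pi$ be a minimizer. Since $\int F_q\,d\Pi=0$, the constraints
\eqref{eq:cone} with $\lambda_n>0$ are equalities, and \eqref{eq:dual} is an
equality $\Pi$-almost everywhere. At such a point
\begin{equation}\label{eq:equality}
 S(\omega)=0,\qquad\sa|u|^2=\sbb|v|^2,\qquad
 v\bar u\text{ is a positive multiple of }V^\sharp:=V+2d_1\bar M .
\end{equation}
A measure carried by $\omega=0$ has ratio one, so $\Pi$ charges $\omega>0$. Let
$w$ be the frequency marginal of $|uv|\,|V^\sharp|^{-1}\Pi$ on $(0,\pi]$,
normalized to a probability measure. Then
\begin{equation}\label{eq:slackness}
 S=0\ \ \text{$w$-a.e.},\qquad
 \int\Rea[(1-z^n)V^\sharp]\,dw\ge0,\ \text{with equality if }\lambda_n>0 .
\end{equation}
At a critical tuning, any certificate and any spectrum satisfy
$S=\Rea(MV)+d_1|M|^2+d_2\le0$ and \eqref{eq:slackness}, with $V=V^\sharp=U_q$
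and $d_1=d_2=0$. We treat the two cases together.

\subsection{Proof of Proposition~\ref{prop:contact}}
Take a sequence of tunings $q\notin\cD^\circ$ tending to $q_0$, with any
choices of $M$, $w$ and, where relevant, $\theta$ and $\Pi$. It suffices to
prove the assertions along a subsequence. We suppress the index and discard
finitely many terms as needed. The symbols $U$, $\Theta$ and $\Lambda_n$ refer
to $q_0$. Since $\delta_*(q)\to0$, we have $V\to U$ in $C^2$.

\emph{Step 1: convergence of the multipliers.}
Because $\Rea(MV)\le0$, a subsequence of $M$ tends to a certificate $M_\infty$
of $q_0$. By (S3), a spectrum of $q_0$ has $\int\cos\Theta>0$. Complementary
slackness gives $M_\infty(1)=0$, so the convergence is uniform. By (S1) and the
coprimality of $n_\pm$,
\begin{equation}\label{eq:ReM}
 \Rea M\ge p\ge c|1-z|^2 .
\end{equation}
Evaluate $S\le0$ at a zero $\omega>0$ of $\Rea(M_\infty U)$. There
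$\Rea(MV)\to0$, while $|M|$ stays away from zero. Hence $1/\theta\to0$ and
$\theta\delta^2\to0$ along the noncritical terms. Thus $d_1,d_2\to0$ in $C^2$,
$d_2=o(1)|1-z|^2$, and $V^\sharp\to U$ uniformly.

\emph{Step 2: no contacts outside $J$.}
By \eqref{eq:Xi}, $|\Ima V|=\sin\Theta_q=(1+o(1))\sin\Theta$ uniformly. On
$(0,\pi]\setminus J^\circ$, conditions (S1), \eqref{eq:disk} and \eqref{eq:ReM}
give $\sin\Theta\,|\Ima M|\le2^{-1/2}|\cos\Theta|\Rea M$. Therefore
\begin{equation}\label{eq:outside}
 S\le\bigl[-(1-2^{-1/2})|\cos\Theta|+o(1)\bigr]\Rea M<0
 \qquad\text{on }(0,\pi]\setminus J^\circ .
\end{equation}
So $w$ is carried by $J$. By \eqref{eq:slackness}, a subsequence converges
weakly to a spectrum of $q_0$. Now (S2) and \eqref{eq:slackness} imply
$\lambda_n=0$ for $0<|n|<n_0$, $n\ne n_\pm$. By (S3), $w(J_1)$ and $w(J_2)$
stay away from zero.

\emph{Step 3: the phases of the lags in use.}
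If $\lambda_n>0$, then \eqref{eq:slackness} gives
\[
 \int_{J_2}\Rea(z^nV^\sharp)\,dw
 \ge\int\Rea V^\sharp\,dw-\int_{J\setminus J_2}|V^\sharp|\,dw
 =w(J_2)-\int(1-\cos\Theta)\,dw+o(1).
\]
The error does not depend on $n$. Applying (S3) to the limiting spectrum, we
obtain
\begin{equation}\label{eq:phase}
 \int_{J_2}\Rea(z^nV^\sharp)\,dw\ge(1-\vartheta)\,w(J_2)\qquad(\lambda_n>0).
\end{equation}

\emph{Step 4: the flatter contact bounds the second moment.}
Let $\omega\in J_2$ be a zero of $S$. As functions of a new frequency $\xi$, put
\[
 V^\omega(\xi)=V(\xi)+2d_1(\xi)\overline{M(z)},\qquad
 S^\omega(\xi)=\Rea\bigl[M(e^{i\xi})V^\omega(\xi)\bigr]+d_2(\xi)-d_1(\xi)|M(z)|^2 .
\]
Then $S-S^\omega=d_1|M(e^{i\xi})-M(z)|^2\ge0$, so $S^\omega$ has a maximum at
$\omega$. Moreover $V^\omega(\omega)=V^\sharp(\omega)$, and $V^\omega\to U$ in
$C^2$ uniformly in $\omega$.

For $h>0$ let $n_h=2|\sin(nh/2)|/h$. At $\omega$, the second difference
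quotient of $\Rea[(1-e^{in\xi})V^\omega]$ with step $h$ equals
$n_h^2\Rea(z^nV^\sharp(\omega))+O(1+n_h)$. That of $S^\omega$ is nonpositive.
Integrating over $J_2$ and using \eqref{eq:phase} gives
\[
 (1-\vartheta)w(J_2)\sum_n\lambda_nn_h^2\le C+C\Bigl(\sum_n\lambda_nn_h^2\Bigr)^{1/2}.
\]
Letting $h\downarrow0$, Fatou's lemma gives $\sum\lambda_nn^2<\infty$. Hence $M$
is of class $C^2$, and we may differentiate term by term, using
\[
 \bigl((1-z^n)Y\bigr)''=n^2z^nY-2inz^nY'+(1-z^n)Y'' .
\]
For $|n|\ge n_0$ and $Y=V$ or $V^\omega$, the last two terms have total modulus
at most $\vartheta n^2$ on $J_1\cup J_2$, by (S5). The terms of $S^\omega$ that
do not involve these lags converge in $C^2$ to the function $S_0$ of
$M_\infty$. Put $T=\sum_{|n|\ge n_0}\lambda_nn^2$. By (S4) and \eqref{eq:phase},
\[
 0\ge\int_{J_2}(S^\omega)''(\omega)\,dw
 \ge\bigl[-\chi_2+(1-\vartheta)T-\vartheta T\bigr]w(J_2).
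\]
Thus $T\le\chi_2/(1-2\vartheta)$.

\emph{Step 5: the sharper contact survives.}
The multipliers are now bounded in $C^2$, so $d_1|M|^2+d_2\to0$ in $C^2$. On
$J_1$,
\[
 S''\le-\chi_1+(1+\vartheta)T+o(1)
 \le-\chi_1+\frac{1+\vartheta}{1-2\vartheta}\,\chi_2+o(1),
\]
which is uniformly negative by \eqref{eq:contrast}. Since $w(J_1)\ge c$, the
nonpositive function $S$ has a zero $m\in J_1$. Consequently
$S\le-c(\omega-m)^2$ on $J_1$, and $w(\{m\})=w(J_1)$. The multiplier and the
spectrum or minimizer were chosen independently, so $m$ depends only on $q$.
This proves (a). Uniform convergence of $S$ to $\Rea(M_\infty U)$ gives (c).

The first assertion of (b) follows from \eqref{eq:gap} and
$\theta\delta^2\to0$. For the second, suppose that $\Pi$ charges $\omega=0$.
Then $0=S(0)=M(1)\bigl(V(0)+d_1(0)M(1)\bigr)$, and the last factor tends to
$-1$. So $M(1)=0$, and equality in \eqref{eq:dual} gives $u/\kappa+v=0$ on that
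part of $\Pi$. In every case the normalization therefore gives
$\Pi(\{\omega>0\})\ge1/2$. By \eqref{eq:equality}, $|uv|$ is bounded below
$\Pi$-almost everywhere. Together with $w(\{m\})\ge c$ this completes the
proof.\qed

\section{Construction of stiff families}\label{app:family}
We choose tunings for which $\Xi$ is positive only on a band of width of order
$N^{-2}$, where it has size $N$. After rescaling, the lags of order $N$ become
the points of a planar lattice.

\subsection{The limiting problem}
Let $L_\pm(t)=1\pm t$ and $\ell=\sqrt{3/2}$. For small $\varsigma\ge0$ put
\[
 r=\sin2\varsigma,\quad \lambda_\pm=\frac{1\pm r}2,\quad
 \su=\frac12+\frac{\ell^2}{2\cos^22\varsigma},\quad \sv=\su\tan\varsigma,\quad
 s=\frac{t+r}{\cos2\varsigma},
\]
and define the concave quadratic
\begin{equation}\label{eq:model}
 g_\varsigma(t)=\frac{2\su-1-(s-\sv)^2}{\su^2-\sv^2}
 =H_\varsigma\Bigl(1-\frac{(t-c_\varsigma)^2}{\ell^2}\Bigr),
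\end{equation}
where $H_\varsigma=(2\su-1)/(\su^2-\sv^2)$ and
$c_\varsigma=\sv\cos2\varsigma-r$. For an affine function $L$ of $t$ write
$\Gamma_L=g_\varsigma L^2-L$, and let $\Gamma_\pm=\Gamma_{L_\pm}$. Put
\[
 P=1+2rt+t^2=(1+s^2)\cos^22\varsigma,\qquad
 Q=1+rt=(1+s\tan2\varsigma)\cos^22\varsigma .
\]
Since $\tan2\varsigma=2\su\sv/(\su^2-\sv^2)$, expansion gives
\begin{equation}\label{eq:square}
 \lambda_+\Gamma_++\lambda_-\Gamma_-=g_\varsigma P-Q
 =-\frac{\cos^22\varsigma}{\su^2-\sv^2}\,\bigl(s^2-\sv s+1-\su\bigr)^2 .
\end{equation}
The two double roots $t_1<t_2$ correspond to values $s_1<s_2$ with
$s_1+s_2=\sv$. Hence
\begin{equation}\label{eq:contacts}
 t_{1,2}=\mp\frac12-\frac{11}8\varsigma+O(\varsigma^2),\qquad
 g_\varsigma(t_2)-g_\varsigma(t_1)=\frac{\sv(s_2-s_1)}{\su^2-\sv^2}>0\quad(\varsigma>0).
\end{equation}

At $\varsigma=0$ we have $g_0(t_i)=4/5$ and $\Gamma_+(t_{1,2})=\mp3/10$. For
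small $\varsigma$ there is thus a unique probability measure $\nu$ on
$\{t_1,t_2\}$ with $\int\Gamma_+\,d\nu=0$, and it charges both points. By
\eqref{eq:square}, also $\int\Gamma_-\,d\nu=0$. For $L=lL_++l'L_-$ it follows that
\begin{equation}\label{eq:lattice}
 \int\Gamma_L\,d\nu=A_+\,l(l-1)+A_-\,l'(l'-1)+A_0\,(l+l')(l+l'-1),
\end{equation}
where $A_0=\int g_\varsigma L_+L_-\,d\nu$ and
$A_\pm=\int g_\varsigma L_\pm^2\,d\nu-A_0$. At $\varsigma=0$ these are
$A_0=3/5$ and $A_\pm=2/5$. So for small $\varsigma$, \eqref{eq:lattice} is
positive on $\Z^2$ except at $(0,0)$, $(1,0)$ and $(0,1)$.

Fix $\varsigma_0>0$ such that on $[0,\varsigma_0]$ all these statements hold,
$\lambda_\pm>1/4$, $|t_i|<1$, $g_\varsigma(t_i)>0$, and $t_1$ is strictly
decreasing.

\subsection{Rescaling}
Let $\omega_0=2\pi j_0/k_0$ and $s_0=\sin\omega_0$. Let $N$ run through large
integers for which $j_N=(j_0N+1)/k_0$ is an integer. Put
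\[
 n_+=N,\qquad n_-=k_0-N,\qquad \omega_N=\frac{2\pi j_N}N+\frac\pi{N^2},\qquad
 t=\frac{N^2(\cos\omega_N-\cos\omega)}{\pi s_0}.
\]
The lags $n_\pm$ are coprime. Their phases $\phi_+=n_+\omega-2\pi j_N$ and
$\phi_-=n_-\omega-2\pi(j_0-j_N)$ satisfy $n_+\phi_--n_-\phi_+=2\pi$. For bounded
$t$,
\begin{equation}\label{eq:phases}
 \frac{N^2}\pi(\omega-\omega_N)=t+O(N^{-1}),\qquad
 \frac N\pi\phi_\pm=L_\pm(t)+O(N^{-1}),
\end{equation}
with the same bounds for two derivatives in $t$.

For a tuning $q$ let $g_q(t)=\pi\Xi_q(\cos\omega)/(2Ns_0)$, a quadratic in $t$.
With $\varrho=\pi|\Xi_q-i\sin\omega|/(2Ns_0)>0$, define
\begin{equation}\label{eq:G}
 G_n=\frac{2N^2}{\pi^2}\varrho\Lambda_n=g_qD_n-\frac{N\sin\omega}{\pi s_0}\sin n\omega,
 \qquad D_n=\frac{2N^2}{\pi^2}(1-\cos n\omega).
\end{equation}
An approximating sequence of type $(\varsigma,\eta)$ is a sequence of integers
$N\to\infty$ and tunings $q$ with $g_q\to\eta g_\varsigma$. Here
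$0\le\varsigma\le\varsigma_0$ and $1/2\le\eta\le2$. Statements about such a
sequence are meant for large $N$.

Choose $R>1$ with $g_\varsigma(\pm R)<-10\pi/s_0$ for all $\varsigma$, and put
$J=\{\omega:|t|\le R\}$ and $n_0=\lceil N^2/(4R)\rceil$. Outside $J^\circ$,
concavity gives $g_q\le-4\pi/s_0$, that is, $\Xi\le-8N$. Writing
$1=ln_++l'n_-$ with $|l|,|l'|\le N$ gives
$\sin\omega\le|1-z|\le4N\sqrt p$. Hence $\Theta$ satisfies the conditions in
(S1). As in \eqref{eq:outside}, every multiplier with $\lambda_{n_\pm}>1/4$
then has
\begin{equation}\label{eq:negative}
 \Rea(MU)<0\qquad\text{on }(0,\pi]\setminus J^\circ .
\end{equation}

On $J$ we need three estimates. First, \eqref{eq:G} gives
\begin{equation}\label{eq:GD}
 |G_n-g_qD_n|\le2\sqrt{D_n}.
\end{equation}
Second, for fixed $(l,l')$, with $n=ln_++l'n_-$ and $L=lL_++l'L_-$,
\eqref{eq:phases} gives
\begin{equation}\label{eq:limit}
 G_n\to\eta g_\varsigma L^2-L\qquad\text{in }C^2[-R,R].
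\end{equation}
Third, let $|n|<n_0$. The representations $n=ln_++l'n_-$ give phases
$l\phi_++l'\phi_-$ that differ by arbitrary multiples of $2\pi$. Choose one
whose phase at $\omega_N$ lies in $[-\pi,\pi]$, and put $Z=|l|+|l'|$. Since
$|n(\omega-\omega_N)|\le\pi/2$ on $J$, this phase stays in $[-3\pi/2,3\pi/2]$.
Consequently, uniformly in these $n$,
\begin{equation}\label{eq:short}
 cL^2-CZ^2/N\le D_n\le CZ^2\qquad\text{on }J .
\end{equation}

\subsection{Certificates and spectra near the limit}
For small $h>0$, let $\rho_h$ be obtained by spreading the mass $\nu(\{t_i\})$
uniformly over $|\omega-\omega_N-\pi t_i/N^2|\le\pi h/N^2$, for $i=1,2$.

\begin{lemma}[A test measure]\label{lem:test}
Consider an approximating sequence with $\eta\ge1$. There is $c_0>0$ such that,
for all small $h$,
\[
 \liminf_N\inf_{n\ne0,n_\pm}\int G_n\,d\rho_h\ge c_0,\qquad
 \lim_N\int G_{n_\pm}\,d\rho_h=(\eta-1)\int g_\varsigma L_\pm^2\,d\nu+O(h).
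\]
\end{lemma}
\begin{proof}
The second formula follows from \eqref{eq:limit}. For the first, it suffices
to consider lags with $\int G_n\,d\rho_h\le1$. On the support of $\rho_h$ we
have $g_q\ge c$, so \eqref{eq:GD} gives $\int D_n\,d\rho_h\le C$. On the other
hand,
\[
 \int D_n\,d\rho_h\ge\frac{2N^2}{\pi^2}\Bigl(1-\Bigl|\frac{\sin\xi}\xi\Bigr|\Bigr),
 \qquad\xi=\frac{n\pi h}{N^2}.
\]
Hence $|n|\le CN/h<n_0$, and \eqref{eq:short} applies. The form $\int L^2d\nu$
is positive definite in $(l,l')$, so $Z$ is bounded by a constant independent
of $h$. For the finitely many remaining pairs, \eqref{eq:limit} and
\eqref{eq:lattice} give the bound.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
There is $\eta_0\in(0,1/2)$ such that every approximating sequence has the
following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $1-\eta_0\le\eta<1$, then $q\notin\cD$. If $\eta>1$, then $q\in\cD^\circ$.
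\item Let $\eta=1$ and let the tunings be critical. Any certificates have
$\lambda_{n_\pm}\to\lambda_\pm$. Any spectra are carried by $J$, satisfy
\textup{(S2)}, and converge in the variable $t$ to $g_\varsigma\nu$, normalized.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\eta<1$. Where $g_\varsigma>0$, \eqref{eq:square} gives
$\eta g_\varsigma P-Q<0$. On the rest of $[-R,R]$, \eqref{eq:square} is
uniformly negative, so the same holds there if $\eta_0$ is small. By
\eqref{eq:limit} and \eqref{eq:negative}, the multiplier with weights
$\lambda_\pm$ at $n_\pm$ has a negative symbol on $(0,\pi]$. Hence there is no
spectrum.

If $\eta>1$, then Lemma~\ref{lem:test} shows that $\varrho\rho_h$ is a multiple
of a spectrum for small $h$, so $q\in\cD$. This holds for every approximating
sequence. In fact $q\in\cD^\circ$: otherwise small perturbations would give an
approximating sequence outside $\cD$.

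(b) Multiply the symbol of a certificate by $2N^2\varrho/\pi^2$ to get
\begin{equation}\label{eq:scaledsymbol}
 \sum_n\lambda_nG_n+M(1)\frac{2N^2}{\pi^2}g_q\le0 .
\end{equation}
Integration against $\rho_h$ gives
$c_0\limsup(1-\lambda_{n_+}-\lambda_{n_-})\le O(h)$. So
$\lambda_{n_+}+\lambda_{n_-}\to1$. At $t_1$ and $t_2$, \eqref{eq:GD} bounds all
$G_n$ from below. By \eqref{eq:scaledsymbol}, any limit $(\lambda_+',\lambda_-')$
therefore has $\lambda_+'\Gamma_++\lambda_-'\Gamma_-\le0$ at both points. This
function has $\nu$-integral zero, so it vanishes at both. Since
$\Gamma_+(t_1)\ne0$, comparison with \eqref{eq:square} gives
$\lambda_\pm'=\lambda_\pm$.

By \eqref{eq:negative}, every spectrum $w$ is carried by $J$. Let $\rho$ be
$w/\varrho$, normalized to a probability measure. By \eqref{eq:limit}, each weak
limit of $\rho$ integrates $\Gamma_+$ and $\Gamma_-$ to nonnegative numbers. By
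\eqref{eq:square} it is carried by $\{t_1,t_2\}$ and both integrals vanish.
Thus $\rho\to\nu$. Since $\varrho\to|g_\varsigma|$ uniformly on $[-R,R]$, the
limit of $w$ is as stated.

Finally let $0<|n|<n_0$. Near $t_1$ and $t_2$ we have $g_q\ge c$, and the
$\rho$-mass elsewhere tends to zero. By \eqref{eq:GD} and \eqref{eq:short},
\[
 \int G_n\,d\rho\ge(c-o(1))Z^2-CZ
\]
uniformly in $n$. This is positive once $Z$ exceeds a constant. For the
finitely many other pairs, \eqref{eq:limit} and \eqref{eq:lattice} give
positivity unless $n=n_\pm$. This is (S2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:family}}
Put $\Sigma=P-Q/g_\varsigma$ near $t_1$ and $t_2$. The quartic
\eqref{eq:square} has the same negative second derivative at its two roots.
Dividing by $g_\varsigma$ and using \eqref{eq:contacts}, we find
\[
 \Sigma_{tt}(t_1)<\Sigma_{tt}(t_2)<0\qquad(0<\varsigma\le\varsigma_0).
\]
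Choose a nondegenerate interval $[\varsigma_1,\varsigma_2]\subset(0,\varsigma_0]$,
disjoint compact intervals $T_1,T_2\subset(-1,1)$, and $\hat\chi_1>\hat\chi_2>0$,
so that for all $\varsigma\in[\varsigma_1,\varsigma_2]$
\[
 t_i\in T_i^\circ,\qquad g_\varsigma>0\text{ on }T_1\cup T_2,\qquad
 \Sigma_{tt}<-\hat\chi_1\text{ on }T_1,\qquad\Sigma_{tt}>-\hat\chi_2\text{ on }T_2 .
\]
Let $J_i=\{\omega:t\in T_i\}$ and $\chi_i=N^2\hat\chi_i/2$, and fix $\vartheta$
satisfying \eqref{eq:contrast}.

Consider an approximating sequence of critical tunings of type $(\varsigma,1)$,
with $\varsigma\in[\varsigma_1,\varsigma_2]$. Lemma~\ref{lem:local} completes
(S1) and gives (S2). On $T_1\cup T_2$ we have $U=1+O(N^{-1})$ and
$\varrho\to g_\varsigma$, both in $C^2$ as functions of $t$. With the limit of
$w$, this gives (S3). In the variable $\omega$ it gives $U'=O(N)$ and
$U''=O(N^3)$. Since $n_0$ has order $N^2$, (S5) follows. Finally, \eqref{eq:G}
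and \eqref{eq:limit} show that $2N^2S_0/\pi^2\to\Sigma$ in $C^2(T_1\cup T_2)$.
Hence $S_0''=\frac12N^2(\Sigma_{tt}+o(1))$, which is (S4).

So these tunings are stiff, and the limit of $w$ shows that
\begin{equation}\label{eq:mlimit}
 t(m(q))\to t_1(\varsigma).
\end{equation}
By compactness, the arc $\{g_\varsigma:\varsigma_1\le\varsigma\le\varsigma_2\}$
has an open neighborhood $\mathcal G$ among quadratics such that, for large
$N$, all points of $\cZ_N=\{q\in\partial\cD:g_q\in\mathcal G\}$ are stiff with
the data above.

It remains to prescribe $\kappa$. The allowed values of $N$ form an arithmetic
progression, so we can choose $N=N(\kappa)$ with
$N^2(\kappa-1)\to2\pi\ell\cot(\omega_0/2)$ as $\kappa\downarrow1$. On the
rectangle $[\varsigma_1,\varsigma_2]\times[1-\eta_0,2]$ define
$\mathbf q(\varsigma,\eta)=(\kappa,y,\beta)$ by
\[
 \beta=1-\frac{\pi^2\ell}{2N^3\eta H_\varsigma},\qquad
 A=(1+\beta)\Bigl(\cos\omega_N-\frac{\pi s_0c_\varsigma}{N^2}\Bigr),\qquad
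 y=\frac{2\kappa(1+\beta-A)}{\kappa+1}.
\]
Then $\beta\to1$ and $y\to4\sin^2(\omega_0/2)$, so these are tunings. Moreover
\[
 B\sim\frac{2\pi\ell s_0}{N^2},\qquad
 \frac B{2(1-\beta)}\sim\frac{2Ns_0}\pi\,\eta H_\varsigma,\qquad
 (1+\beta)\cos\omega-A=-\frac{(1+\beta)\pi s_0}{N^2}(t-c_\varsigma),
\]
and $1-\beta=o(B)$. Comparing \eqref{eq:Xi} with \eqref{eq:model} gives
$g_{\mathbf q(\varsigma,\eta)}\to\eta g_\varsigma$ uniformly on the rectangle.

By Lemma~\ref{lem:local}(a) and compactness, the lower and upper sides behave
as claimed, and $\eta\to1$ uniformly at the critical points. These points
therefore lie in $\cZ=\cZ_N$, which proves (a). Part (b) follows from
\eqref{eq:mlimit} and $t_1(\varsigma_1)>t_1(\varsigma_2)$. For (c), note that
$\Theta>\pi/2$ outside $J$, that $J$ shrinks to $\omega_0$, and that
$\Theta\to0$ on $J_1$.\qed

\section{Finitely supported spectra}\label{app:finite}
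\begin{proof}[Proof of Theorem~\ref{thm:alternative}]
Cover the sets $\cZ\cap I_K$ of Theorem~\ref{thm:family} by countably many open
boxes $O$, each meeting $\partial\cD$ only within one such set. By the proof of
Theorem~\ref{thm:exact}, the critical tunings in these boxes with
$m(q)\notin2\pi\Q$ have positive $\cH^{3/2}$ measure.

Suppose that such a tuning has a finitely supported spectrum $w$. If
$\int\Lambda_n\,dw=0$, then (S3) and Proposition~\ref{prop:contact}(a) give
\[
 w(\{m\})\bigl(1-\cos(nm-\Theta(m))\bigr)\le\int(1-\cos\Theta)\,dw<\tfrac12w(\{m\}).
\]
Since $m/2\pi$ is irrational, this cannot hold along an infinite arithmetic
progression. The numbers $\int\Lambda_n\,dw$ satisfy a linear recurrence. By the
Skolem--Mahler--Lech theorem~\cite{Lech}, such a sequence with infinitely many
zeros vanishes on an infinite arithmetic progression. So only finitely many
of these numbers vanish, and every certificate of $q$ is finitely supported.

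Let $z_1,\dots,z_d$ be the points $e^{i\omega}$ in the support of $w$. Let
$\mathbb G$ be the closed subgroup of the torus generated by $(z_1,\dots,z_d)$.
For suitable weights $\rho_j>0$, the lag constraints say that
\begin{equation}\label{eq:torus}
 \sum_{j=1}^d\rho_j\Rea\bigl[(1-\zeta_j)\bigl(\Xi_q(\Rea z_j)-i\Ima z_j\bigr)\bigr]\ge0
 \qquad\text{for all }\zeta\in\mathbb G .
\end{equation}
Fix a box $O$, a closed subgroup $\mathbb G$ and an integer $n_1$. Let $Y$ be the
set of $q\in O$ that satisfy both of the following conditions:
\begin{itemize}
\item \eqref{eq:torus} holds for some $\rho_j>0$ and some
$(z_j)\in\mathbb G$ with $\Ima z_j>0$;
\item there is a certificate with lags $|n|\le n_1$ and $\lambda_{n_\pm}>1/4$.
\end{itemize}
Closed subgroups of a torus are algebraic and countable in number. Thus there
are countably many sets $Y$, each is semialgebraic, and together they contain
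every tuning considered in the preceding paragraph.

The first condition gives $Y\subset\cD$. The certificate in the second has
$\Rea M>0$ on $(0,\pi]$. By Theorem~\ref{thm:PT}(b), its symbol becomes negative
there when $\kappa$ is decreased. Hence $Y\subset\partial\cD$, and $\dim Y\le2$.
On $Y$, the frequency $m$ is the unique zero of this symbol in $J_1$, so
$\cos m$ is semialgebraic. Partition $Y$ into finitely many connected analytic
cells on which $m$ is analytic~\cite{BCR}. Since $\partial\cD$ is a continuous
graph, invariance of domain shows that the two-dimensional cells are open in
$\cB_K$.

Suppose that on some two-dimensional cell $m$ is not a constant belonging to
$2\pi\Q$. By analyticity, $m\in2\pi\Q$ only on a null subset of the cell. Almost
all its points then lie in $\mathcal A_K$, and by Theorem~\ref{thm:PT}(c) none
is regular. This is (i). Otherwise the tunings with $m\notin2\pi\Q$ and a
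finitely supported spectrum lie in countably many cells of dimension at most
one. They are $\cH^{3/2}$-null, and (ii) follows.
\end{proof}

\end{document}
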